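\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm2e}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\avg}{\operatorname*{avg}}
\newcommand{\fdot}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Optimal Bandit Mistake Bounds for the Group Linear Separable Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online multiclass linear classification when the learner is only told whether its prediction is right. Fakcharoenphol and Prompak [iSAI-NLP'19] introduced the group weakly linear separable condition, in which $K$ classes form $L$ groups and the classes of a group are told apart along one direction. They gave a mistake bound of $K\cdot 2^{\tilde O(\sqrt{1/\gamma}\log L)}$ for margin $\gamma$. We show that the optimal expected number of mistakes is $\Theta(L/\gamma^2+K\sqrt L/\gamma)$, up to a factor $\log 2L$ in the second term if the grouping is unknown. Whenever the margin leaves room for all $K$ classes to occur, this is $\Theta(L/\gamma^2)$. Thus the price of bandit feedback is about $L$ instead of $K$. For ordinal labels ($L=1$) it is a constant, although deterministic learners need $\Omega(K/\gamma^2)$ mistakes. When the classes are slabs of roughly known widths, we also give a nearly optimal algorithm that runs in polynomial time if there is one group or the margin between groups is constant.
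\end{abstract}

\section{Introduction}

In online multiclass classification, an adversary chooses in every round $t$ a feature vector $x_t$ and one of $K$ labels $y_t$. The learner sees $x_t$ and predicts $\hat y_t$. With {\em full information} it is then shown $y_t$. With {\em bandit feedback}~\cite{AL,KST} it only finds out whether $\hat y_t=y_t$. Its goal is to make few mistakes, however long the game lasts.

Suppose that the examples are linearly separable with margin $\gamma$. With full information, the optimal number of mistakes is $\Theta(1/\gamma^2)$, and the {\sc Multiclass Perceptron} attains it~\cite{CS}. With bandit feedback it is $\Theta(K/\gamma^2)$~\cite{DH,BPSTWZ,FHMM}. The extra factor $K$ is called the price of bandit feedback. Beygelzimer {\em et al.}~\cite{BPSTWZ} attained this bound efficiently when each class is cut off by one hyperplane, and obtained a superpolynomial bound in general by using a kernel.

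Fakcharoenphol and Prompak~\cite{FP} considered problems with many classes but few directions. Their classes form $L$ linearly separable groups, and inside a group one linear function determines the class. For example, a label may consist of a type of product and a size. The case $L=1$ contains ordinal regression~\cite{PRank}. They replaced $\log K$ by $\log L$ in the exponent of the kernel bound. The leading factor $K$ remained, and so did the exponential dependence on $\sqrt{1/\gamma}$.

In this paper, we determine the optimal mistake bound under their condition, and find that the factor $K$ becomes $L$. For ordinal labels, hearing only ``right'' or ``wrong'' is as good, up to a constant, as seeing the label. The learner is not told whether its guess was too high or too low, as it is in~\cite{DFORD}.

There are two ideas. First, the learner explores distant labels with small probability. It seldom finds the true label far from its estimate, but when it does, its progress is quadratic in the distance. Second, the answer ``wrong'' places the example outside a slab. This constraint is not convex in the unknown vector $u$, but it is linear in $uu^\top$. We show that multiplicative updates learn from such constraints at almost the rate of the Perceptron, whereas a quadratic kernel squares the margin.

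Our rule for when to explore comes from~\cite{BPSTWZ}, and the technique of splitting a learner into weighted copies is due to Auer and Long~\cite{AL}. Online list learners were studied in~\cite{MSTY}, and Hanneke {\em et al.}~\cite{HMMS} used lists of geometrically changing sizes for PAC learning with bandit feedback. The matrix update is that of Tsuda, R\"atsch, and Warmuth~\cite{TRW} and Warmuth~\cite{W}. Our dimension-free analysis of it is in the spirit of~\cite{GHS}.

Section~\ref{sect:def} contains the definitions and earlier bounds. Section~\ref{sect:main} states and proves our results, with the technical theorem behind the efficient algorithm in Section~\ref{sect:quad}. Section~\ref{sect:rank} applies the method to classifiers of low rank.

\section{Definitions and problem settings}
\label{sect:def}

We write $[K]=\{1,\ldots,K\}$ and assume $K\ge2$, $1\le L\le K$, and $0<\delta\le\gamma\le1$. Logarithms are to base $2$ unless indicated. Feature vectors lie in the unit ball of $\R^d$. The adversary may choose $(x_t,y_t)$ after seeing all earlier rounds, provided that the whole sequence is separable in the sense under discussion. Our mistake bounds do not depend on $d$ or on the number of rounds. In lower bounds both may be large.

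\subsection{Linear separability}

Examples $(x_t,y_t)$ are {\em weakly linear separable with margin $\gamma$} if there are $w_1,\ldots,w_K$ with $\sum_y\|w_y\|^2\le1$ and $\fdot{w_{y_t}}{x_t}\ge\fdot{w_y}{x_t}+\gamma$ for all $t$ and all $y\ne y_t$. They are {\em strongly} separable if moreover $\fdot{w_{y_t}}{x_t}\ge\gamma/2$ and $\fdot{w_y}{x_t}\le-\gamma/2$.

Let $G_1,\ldots,G_L$ partition $[K]$, and let $g(y)$ be the index of the group that contains $y$. The examples are {\em group weakly linear separable with margins $(\gamma,\delta)$} if the following hold.
\begin{enumerate}
\item The pairs $(x_t,g(y_t))$ are weakly linear separable with margin $\gamma$, by vectors $u_1,\ldots,u_L$.
\item There are $u'_1,\ldots,u'_L$ with $\sum_i\|u'_i\|^2\le1$ such that the {\em positions} $z_t=\fdot{u'_{g(y_t)}}{x_t}$ satisfy $|z_s-z_t|\ge2\delta$ whenever $y_s\ne y_t$ and $g(y_s)=g(y_t)$.
\end{enumerate}
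The definition in~\cite{FP} is the case $\delta=\gamma$, which we call {\em margin $\gamma$}. If groups $i\ne j$ both occur, then $\|u_i-u_j\|\ge\gamma$. So at most $1+4/\gamma^2$ groups can occur, and we assume throughout that $L\le5/\gamma^2$. For $L=1$ the first condition is empty.

The definition allows the classes of a group to interleave. We call the examples {\em slab separable} if, in addition, each label $y$ that occurs has an interval $I_y=[c_y-\rho_y,c_y+\rho_y]$ such that intervals of the same group have disjoint interiors,
\[
|z_t-c_{y_t}|\le\rho_{y_t}-\delta\ \text{ for all }t,\qquad\text{and}\qquad\sum_y\rho_y^2\le12 .
\]
Such intervals exist whenever the classes do not interleave. Take the convex hull of the positions of each class and extend it by $\delta$ on both sides. Then $\sum_y\rho_y^2\le\sum_i(\|u'_i\|+\delta)^2\le2+2L\delta^2\le12$. All these conditions pass to subsequences.

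\subsection{List learners and verifiers}

We build bandit algorithms from three kinds of deterministic online learners.
\begin{itemize}
\item An {\em $\ell$-list learner} sees $x$, outputs at most $\ell$ labels, and is told the true label $y$. It {\em misses} if $y$ is not listed.
\item A {\em verifier} sees a pair $(x,\hat y)$, accepts or rejects it, and is told whether $\hat y=y$. It {\em errs} if it accepts a wrong label or rejects the true one.
\item A {\em proposer} sees $x$, outputs a distribution $p$ on $[K]$, is told $y$, and suffers {\em loss} $1/p(y)$. Our proposers always have $p(y)>0$.
\end{itemize}

A {\em branching} list learner changes its state only after a miss. It then has finitely many successor states, with weights $\theta>0$ that sum to at most $1$. A {\em run} picks one successor at each miss. The {\em cost} of the run in base $\alpha$ is the sum of $1+\log_\alpha(1/\theta)$ over these choices. Branching verifiers are defined in the same way, with errors in place of misses. The following is a form of the argument in~\cite{AL}.

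\begin{lemma}[Removing branches]
\label{lem:branch}
Let $\alpha\ge2$. Suppose that a branching $\ell$-list learner has, on every separable sequence, a run of cost at most $D$ in base $\alpha$. Then there is a list learner that outputs fewer than $\alpha\ell$ labels and misses at most $2.5D$ times. Likewise, with $\alpha=2$, a branching verifier yields a verifier with at most $2.5D$ errors.
\end{lemma}
\begin{proof}
Keep a weighted collection of states, starting with the initial state at weight $1$. Output the labels listed by more than a $1/\alpha$ fraction of the weight. When this list misses, and only then, replace each state that missed by its successors, multiplying its weight by $\theta/\alpha$. At least a $1-1/\alpha$ fraction of the weight missed, so the total is multiplied by at most $(2\alpha-1)/\alpha^2\le\alpha^{-0.4}$. The missed examples form a separable sequence, and a cheapest run on it keeps weight at least $\alpha^{-D}$. The bound follows. For a verifier, take the weighted majority. At each of its errors, at least half of the weight errs.
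\end{proof}

\subsection{Multiclass Linear Classification}

The {\sc Multiclass Perceptron} keeps a vector $w_i$ for each class, initially zero, and predicts an index $\hat\imath$ that maximizes $\fdot{w_i}{x}$. An {\em update toward} $i\ne\hat\imath$ adds $x$ to $w_i$ and subtracts it from $w_{\hat\imath}$. We will use it to predict groups.

\begin{theorem}[from~\cite{CS}]
\label{thm:perceptron}
On examples that are weakly linear separable with margin $\gamma$, the {\sc Multiclass Perceptron}, updated toward the true class when it is wrong, makes at most $2/\gamma^2$ updates.
\end{theorem}

For strongly separable examples, the efficient bandit algorithm of~\cite{BPSTWZ} makes $O(K/\gamma^2)$ expected mistakes. With a quadratic kernel, it makes $O(K^2/\delta^4)$ mistakes on a single group of slabs. With the rational kernel, it gives the bound $K\cdot2^{\tilde O(\sqrt{1/\gamma}\log L)}$ of~\cite{FP}. If running time is ignored, Filmus {\em et al.}~\cite{FHMM} show that bandit feedback costs at most a factor $O(K)$ for every hypothesis class. In our setting this cannot give a bound below order $K/\gamma^2$.

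The bound of~\cite{FP} should be read as a statement about slab separable examples. Their lemma on intra-group boundaries presumes that classes do not interleave, and their margin transformation fails without this. To see why, let $L=1$ and label $x\in\{\pm1/\sqrt n\}^n$ by the product $\chi_S(x)$ of its signs on a set $S$. The vector $u'=n^{-1/2}\sum_{j\in S}e_j$ gives margin $\gamma=1/n$. If a feature map with $\|\phi\|^2\le2$ gives strong margin $\gamma'$ for every $S$, then $\|\E_x[\chi_S(x)\phi(x)]\|\ge\gamma'/2$ for every $S$. Parseval's identity then forces $\gamma'=O(2^{-1/(2\gamma)})$.

\subsection{Our contribution}

Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the optimal mistake bound for the definition of~\cite{FP} as written, with interleaving allowed. That algorithm takes exponential time. Theorem~\ref{thm:efficient} treats slabs and loses one logarithmic factor. It runs in polynomial time for one group, and for any fixed margin $\gamma$ between groups. It needs the partition and the width of each slab up to a factor of two, but not the order or location of the slabs. We do not know whether the widths can be dispensed with.

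\section{Main result}
\label{sect:main}

\begin{theorem}[Upper bound]
\label{thm:upper}
Suppose that the examples are group weakly linear separable with margin $\gamma$. There is a learner that knows $\gamma$ and the partition and makes
\[
O\bigl(L/\gamma^2+K\sqrt L/\gamma\bigr)
\]
mistakes in expectation. If it knows only $K$, $L$, and $\gamma$, the same holds with the second term multiplied by $\log2L$.
\end{theorem}

\begin{theorem}[Lower bounds]
\label{thm:lower}
\leavevmode
\begin{enumerate}
\item Let $L\le1/(8\gamma^2)$, and fix a known partition whose groups have at least $\lfloor K/L\rfloor$ labels each. Every learner makes $\Omega(L/\gamma^2+K\sqrt L/\gamma)$ expected mistakes on some fixed sequence that is group weakly linear separable with margin $\gamma$. The bound $\Omega(L/\gamma^2)$ holds even for slabs with known intervals.
\item Let $L=1$ and $K\le1/(4\gamma)$. Every deterministic learner makes at least $(K-1)\lfloor1/(16\gamma^2)\rfloor$ mistakes on some slab separable sequence with margin $\gamma$, even if it knows the intervals.
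\end{enumerate}
\end{theorem}

\begin{theorem}[Efficient algorithm]
\label{thm:efficient}
Suppose that the examples are slab separable with margins $(\gamma,\delta)$. Suppose that $\gamma$, $\delta$, the partition, and numbers $r_y$ are known, where $r_y\le\rho_y\le2r_y$ for each label that occurs. Then there is a learner that makes
\[
O\bigl(L\log(2/\delta)/\delta^2+K^2\bigr)
\]
mistakes in expectation and uses $d\cdot(K/\delta)^{O(1/\gamma^2)}$ arithmetic operations per round.
\end{theorem}

By Lemma~\ref{lem:packing} below, all $K$ labels can occur only if $K=O(\sqrt L/\delta)$. In that range the terms $K\sqrt L/\gamma$ and $K^2$ are absorbed by the leading terms. For one group we may apply Theorem~\ref{thm:efficient} with $\gamma=1$, and the other two theorems with $\gamma=\delta$.

\begin{corollary}[Ordinal labels]
Consider one group of $K\le1/(4\delta)$ slabs with margin $\delta$. The optimal expected number of mistakes under bandit feedback is $\Theta(1/\delta^2)$, as it is under full information. If the widths are known up to a factor of two, $O(\log(2/\delta)/\delta^2)$ is attained in polynomial time. Deterministic learners need $\Omega(K/\delta^2)$.
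\end{corollary}

\subsection{Intra-group positions}

We begin with two facts about positions. Let $N=9\sqrt L/\delta$, and note that $N\le21/\delta^2$.

\begin{lemma}
\label{lem:packing}
A set of examples in which any two from the same group have positions at least $\delta/3$ apart has at most $N$ members. In particular, at most $N$ labels occur.
\end{lemma}
\begin{proof}
Group $i$ contributes at most $1+6\|u'_i\|/\delta$ members. Now use $\sum_i\|u'_i\|\le\sqrt L$ and $L\le3\sqrt L/\delta$.
\end{proof}

Let $w'_1,\ldots,w'_L$ be estimates of the $u'_i$, initially zero, and fix $R>0$. A {\em move} replaces some $w'_i$ by $w'_i\pm Rx$. It is {\em correct} if $|\fdot{u'_i-w'_i}{x}|>R$ and its sign is the sign of this inner product.

\begin{lemma}
\label{lem:moves}
A sequence of correct moves has length at most $1/R^2$.
\end{lemma}
\begin{proof}
The sum $\sum_i\|u'_i-w'_i\|^2$ is at most $1$ initially, and each correct move lowers it by at least $2R^2-R^2$.
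\end{proof}

\subsection{Exploration}

Algorithm~\ref{alg:main} combines a verifier with a proposer. Consulting either of them does not change its state. The algorithm of~\cite{BPSTWZ} is the special case of one-versus-all Perceptrons and the uniform proposer.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwData{A verifier and a proposer}
\For{$t=1,2,\ldots$}{
  Receive $x_t$\;
  \eIf{the verifier accepts $(x_t,y)$ for some $y\in[K]$}{
    Predict such a label $\hat y_t$\;
    If it is wrong, give the pair $(x_t,\hat y_t)$ and its outcome to the verifier\;
  }{
    Draw $\hat y_t$ from the distribution $p_t$ that the proposer outputs on $x_t$\;
    If it is right, give $(x_t,\hat y_t)$ to both the verifier and the proposer\;
  }
}
\caption{{\sc Verify or Explore}}
\label{alg:main}
\end{algorithm}

\begin{lemma}
\label{lem:combine}
Suppose that the verifier makes at most $B$ errors on separable sequences, and that the proposer has total loss at most $C$ on separable sequences of length at most $B$. Then Algorithm~\ref{alg:main} makes at most $B+C$ mistakes in expectation.
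\end{lemma}
\begin{proof}
Every pair given to the verifier is one on which it errs. So there are at most $B$ mistakes in the first branch and at most $B$ right guesses in the second. Let $X_t=1/p_t(y_t)$ if round $t$ is such a right guess, and $X_t=0$ otherwise. Then $\sum_tX_t\le C$ always. Given the past and $(x_t,y_t)$, the expectation of $X_t$ is $1$ if the second branch is taken and $0$ otherwise. So the expected number of rounds in the second branch is at most $C$.
\end{proof}

The next lemma is the source of the saving over uniform exploration. If doubling a list divides its misses by four, then long lists contribute little.

\begin{lemma}
\label{lem:cascade}
Let $m=\lceil\log(K/L)\rceil$ and let $c$ be a constant. Suppose that for $j=0,\ldots,m$ we have a $cL2^j$-list learner with at most $4^{-j}P+H$ misses. Suppose that we also have an $\ell_*$-list learner, called the short list, with at most $M_*$ misses. Then there is a proposer whose loss on $n$ examples is $O(\ell_*n+LM_*+LP+KH)$.
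\end{lemma}
\begin{proof}
Let $\pi_j=(2^{-j/2}+2^{-(m-j)/2})/14$, so that $\sum_j\pi_j\le1/2$. Spread mass $1/4$ uniformly on the short list, $\pi_j$ on list $j$, and $1/4$ on $[K]$. Place any unused mass arbitrarily.

Order these sets as the short list, lists $0,\ldots,m$, and $[K]$. Consider the first one that contains the true label. The loss is at most its size divided by its mass, and the preceding list, if there is one, has missed. So the total loss is at most
\[
4\ell_*n+14cLM_*+\sum_{j=1}^m\frac{cL2^j}{\pi_j}\bigl(4^{1-j}P+H\bigr)+4K\bigl(4^{-m}P+H\bigr).
\]
Use $1/\pi_j\le14\cdot2^{j/2}$ in the terms with $P$, and $1/\pi_j\le14\cdot2^{(m-j)/2}$ in the terms with $H$. Both sums are geometric, and $K\le L2^m\le2K$.
\end{proof}

\subsection{The optimal mistake bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Here $\delta=\gamma$. We construct several branching learners. Each has a radius $R$, estimates $w'_1,\ldots,w'_L$, and an initially empty set of {\em marks}. To {\em mark} an example $(x,y)$ in group $i$ is to store the triple $(i,\fdot{w'_i}{x},y)$. On a later input $x$, a mark $(i,z,y)$ is {\em active} if $|\fdot{w'_i}{x}-z|\le3R$ for the current $w'_i$.

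The {\em honest operation} on an example with true group $i$ is the correct move if $|\fdot{u'_i-w'_i}{x}|>R$. Otherwise it is to mark the example in group $i$. If all operations are honest, each stored value $z$ is within $R$ of the position of the marked example. Hence, when the honest operation on the current example is to mark it, the triangle inequality gives two facts about the earlier marks of its group.
\begin{itemize}
\item[(a)] An active mark comes from an example whose position is within $5R$ of the current position.
\item[(b)] A mark that comes from an example whose position is within $R$ of the current position is active.
\end{itemize}

{\em List $j$.} Let $R=2^j\gamma$. Output the labels of all active marks, or nothing if there are more than $5L2^j$ such labels. After a miss on $(x,y)$, first branch over the $L$ possible groups of $y$ and record the choice, unless a group for $y$ is already recorded or known. Then branch over the two moves and the mark in that group. All successors have equal weight, with sum $1$.

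Consider the run that records the true groups and operates honestly. The active marks of one group come from positions in an interval of length $8R$, so they carry at most $4\cdot2^j+1$ labels. Thus the list never overflows. Two marked examples of the same group are at least $2\gamma$ apart if their labels differ. If their labels agree they are more than $R$ apart, since otherwise the later one would not be a miss, by (b). By Lemmas~\ref{lem:packing} and~\ref{lem:moves}, the cost of this run in base $2$ is at most
\[
(1+\log3)\bigl(4^{-j}/\gamma^2+N\bigr)+N\log L .
\]
Lemma~\ref{lem:branch} gives the lists required by Lemma~\ref{lem:cascade}, with $c=10$, $P=O(1/\gamma^2)$, and $H=O(N\log2L)$. If the partition is known, the last term of the cost is absent and $H=O(N)$.

{\em The short list and the verifier.} Let $R=\gamma/3$, and add to the state a {\sc Multiclass Perceptron} for the groups. Let $\hat\imath$ be the group it predicts. The {\em guess} is the label of the oldest active mark of group $\hat\imath$, if there is one. The list learner outputs only the guess, and the verifier accepts only the guess. After a miss or an error, the guess is absent or wrong. We then branch, with weights $1/(L+2)$, over the Perceptron updates toward the other $L-1$ groups, the two moves in group $\hat\imath$, and the mark in group $\hat\imath$. The last option is offered only if the feedback has identified the true label.

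Consider the run that updates the Perceptron toward the true group when $\hat\imath$ is wrong, and otherwise operates honestly. Suppose that it has to mark. By (a) and $5R<2\gamma$, any active mark of group $\hat\imath$ would carry the true label. So no mark of this group is active, and there is no guess. In particular, an error of the verifier is a rejection of the true label, and the option to mark is available. By (b), the marked examples of a group are more than $\gamma/3$ apart. By Theorem~\ref{thm:perceptron} and Lemmas~\ref{lem:packing} and~\ref{lem:moves}, the run branches at most $2/\gamma^2+9/\gamma^2+N\le32/\gamma^2$ times.

Lemma~\ref{lem:branch} with $\alpha=2$ gives a verifier with $B=O(\log(2L)/\gamma^2)$ errors. With $\alpha=2\sqrt L$ we have $\log_\alpha(L+2)\le2$, so it gives a short list with $\ell_*=2\sqrt L$ and $M_*=O(1/\gamma^2)$. By Lemmas~\ref{lem:combine} and~\ref{lem:cascade}, the expected number of mistakes is
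\[
O\bigl(\sqrt L\log(2L)/\gamma^2+L/\gamma^2+KH\bigr)=O\bigl(L/\gamma^2+KH\bigr).\qedhere
\]
\end{proof}

Taking $\alpha=2$ for the short list gives a full-information learner with $O(\log(2L)/\gamma^2)$ mistakes. So the price of bandit feedback is indeed $L$, up to a factor $\log2L$, when $K=O(\sqrt L/\gamma)$ and $L\le1/(8\gamma^2)$.

\subsection{The efficient algorithm}

Branching over the sign of each move takes exponential time. For slabs we replace it by the following device. Fix a group $i$ and an integer $k\ge0$. A {\em $k$-tester} is a deterministic procedure that, given $x$, accepts some of the labels of $G_i$. It can be updated on an example $x$ from group $i$ in two ways.
\begin{itemize}
\item A {\em positive update} supplies the true label of $x$, which the tester did not accept.
\item A {\em negative update} supplies a set $F$ of $\max\{1,12k\}$ accepted labels, none of which is the true label.
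\end{itemize}
Let $K_i$ be the number of labels of $G_i$ that occur, and let $Q_i=\|u'_i\|^2+\sum_y\rho_y^2$, where the sum is over these labels. Then $\sum_iQ_i\le13$ and $\sum_iK_i\le\min\{K,N\}$. The next theorem is proved in Section~\ref{sect:quad}.

\begin{theorem}[Testing slabs]
\label{thm:tester}
Under the hypotheses of Theorem~\ref{thm:efficient}, there is a $k$-tester for group $i$ for which every sequence of such updates has length
\[
O\left(\frac{Q_i\log(2/\delta)}{(k+1)^2\delta^2}+K_i\right).
\]
After $n$ updates, it is evaluated or updated in $d\cdot\mathrm{poly}(n,K)$ operations. The time bound also holds if some negative updates were made on examples from other groups.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
{\em List $j$.} Keep a $2^j$-tester for each group. From each group, list $12\cdot2^j$ accepted labels, or all of them if there are fewer. Suppose that $y$ is missed. If $y$ was not accepted, make a positive update in its group. Otherwise $12\cdot2^j$ wrong labels were listed from its group, and we make a negative update with them. This gives the lists of Lemma~\ref{lem:cascade} with $c=12$, $P=O(\log(2/\delta)/\delta^2)$, and $H=O(K)$. List $0$ also serves as the short list.

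{\em The verifier.} A state consists of a {\sc Multiclass Perceptron} for the groups and a $0$-tester for each group. It accepts $(x,\hat y)$ if the predicted group $\hat\imath$ equals $g(\hat y)$ and the tester of that group accepts $\hat y$.

A wrong rejection reveals that $\hat y$ is the true label. There is then one successor, of weight $1$. It updates the Perceptron toward $g(\hat y)$ if $\hat\imath\ne g(\hat y)$, and makes a positive update otherwise. After a wrong acceptance we branch. One successor, of weight $1/2$, makes the negative update with $F=\{\hat y\}$. The others, of weight $1/(2L)$ each, update the Perceptron toward a group other than $\hat\imath$. We discard all successors with more than $2/\gamma^2$ Perceptron updates.

Consider the run that updates the Perceptron toward the true group exactly at those errors where $\hat\imath$ is wrong. By Theorem~\ref{thm:perceptron} it is never discarded, and all its tester updates are valid. Lemma~\ref{lem:branch} and Theorem~\ref{thm:tester} give
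\[
B=O\bigl(\log(2L)/\gamma^2+\log(2/\delta)/\delta^2+N\bigr)=O\bigl(\log(2/\delta)/\delta^2\bigr),
\]
where we used $L\le5/\gamma^2\le5/\delta^2$. By Lemmas~\ref{lem:combine} and~\ref{lem:cascade}, the expected number of mistakes is $O(LB+LP+K^2)$.

A state in the collection of Lemma~\ref{lem:branch} is determined by the times and targets of its Perceptron updates. So there are at most $(1+BL)^{2/\gamma^2}$ states, each with at most $B$ updates. The list learners do not branch. The time bound follows.
\end{proof}

\subsection{Separating quadratic forms}
\label{sect:quad}

We now prove Theorem~\ref{thm:tester}. We use the Golden--Thompson inequality, which states that $\tr e^{X+Y}\le\tr(e^Xe^Y)$ for real symmetric matrices $X$ and $Y$ (see~\cite{Bhatia}).

\begin{lemma}
\label{lem:matrix}
Let $\varepsilon>0$, let $M_1,\ldots,M_n$ be symmetric matrices of operator norm at most $1$, and let $Z_t=\varepsilon\exp(\sum_{s<t}M_s)$. For every vector $v$,
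\[
\sum_{t=1}^n\Bigl(v^\top M_tv+\varepsilon\tr M_t-\tr\bigl(Z_t(M_t+M_t^2)\bigr)\Bigr)\le\|v\|^2\ln\bigl(1+\|v\|^2/\varepsilon\bigr).
\]
\end{lemma}
\begin{proof}
Let $\Psi(\Theta)=\varepsilon\tr(e^\Theta-\Theta-I)$. By Golden--Thompson and $e^{M_t}\preceq I+M_t+M_t^2$, adding $M_t$ to $\sum_{s<t}M_s$ raises $\Psi$ by at most $\tr(Z_t(M_t+M_t^2))-\varepsilon\tr M_t$. So the left side is at most $v^\top\Theta v-\Psi(\Theta)$, where $\Theta=\sum_tM_t$. Let $q=\|v\|^2$ and let $\lambda$ be the largest eigenvalue of $\Theta$. Every eigenvalue contributes a nonnegative amount to $\Psi$, so
\[
v^\top\Theta v-\Psi(\Theta)\le q\lambda-\varepsilon(e^\lambda-\lambda-1)\le(q+\varepsilon)\ln(1+q/\varepsilon)-q\le q\ln(1+q/\varepsilon).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tester}]
Write $u=u'_i$ and $z=\fdot{u}{x}$. Set
\[
\mu=(k+1)\delta,\qquad R_y=\rho_y+k\delta,\qquad s_y=r_y+k\delta,\qquad\varepsilon=\frac{\mu^2}{24},\qquad\eta_y=\frac{\mu}{9s_y}.
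\]
The tester knows all of these except $R_y$. For a label that occurs we have $\rho_y\ge\delta$, and so $\mu\le R_y$, $s_y\le R_y\le2s_y$, and $\eta_y\le2/9$.

{\em The tester.} A label $y$ is not accepted before its first positive update. That update only stores the feature vector as the {\em anchor} $x^y$. There are at most $K_i$ such updates, and we do not count them below. For a label with an anchor, let
\[
\xi_y=\tfrac13\,(x-x^y,\;e_y)\in\R^{d+K},\qquad\text{so that }\|\xi_y\|\le1 .
\]
The tester keeps a symmetric matrix $\Theta$, initially zero, and thresholds $b_y\in[s_y^2,4s_y^2]$, initially $s_y^2$. Let $Z=\varepsilon e^\Theta$ and $a_y=\xi_y^\top Z\xi_y$. The tester computes $\tilde a_y$ with $|\tilde a_y-a_y|\le\varepsilon$, and accepts $y$ if $\tilde a_y\le b_y$.

For a positive update with label $y$, put $F=\{y\}$ and $\sigma=-1$. For a negative update, put $\sigma=+1$. In both cases, with $\avg$ denoting the average,
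\[
\Theta\leftarrow\Theta+M,\quad\text{where }M=\sigma\avg_{y\in F}\eta_y\xi_y\xi_y^\top,
\qquad\quad b_y\leftarrow b_y-\frac{\sigma\eta_ys_y^2}{|F|}\quad(y\in F).
\]
Each $b_y$ is then clipped to $[s_y^2,4s_y^2]$.

After $n$ updates, $\Theta$ is a sum of at most $nK$ matrices of rank one and has norm at most $n$. The Taylor polynomial of degree $6n$ approximates $e^\Theta$ within $1$ in operator norm. This yields $\tilde a_y$ in $d\cdot\mathrm{poly}(n,K)$ operations.

{\em Two budgets.} Let $h_y=\fdot{u}{x^y}-c_y$ if $y$ ever gets an anchor, and $h_y=0$ otherwise. Let $v=3(u,h)$. Since $|h_y|\le\rho_y$ for anchored labels,
\[
\fdot{v}{\xi_y}=z-c_y,\qquad\|v\|^2\le9Q_i\le117 .
\]
By convexity of the squared norm, $M^2\preceq\avg_y\eta_y^2\xi_y\xi_y^\top$. So the term of Lemma~\ref{lem:matrix} that belongs to an update is at least
\begin{equation}
\label{eq:one}
\avg_{y\in F}\Bigl[\sigma\eta_y\bigl((z-c_y)^2-a_y\bigr)-\eta_y\varepsilon-\eta_y^2a_y\Bigr].
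\end{equation}
Next let $\Phi=\sum_y(b_y-R_y^2)^2/(2s_y^2)$, summed over the labels of $G_i$ that occur. Initially $\Phi\le\frac92\sum_ys_y^2\le9(Q_i+K_i\mu^2)$. Clipping does not increase $\Phi$, so an update lowers $\Phi$ by at least
\begin{equation}
\label{eq:two}
\avg_{y\in F}\Bigl[\sigma\eta_y(b_y-R_y^2)-\tfrac12\eta_y^2s_y^2\Bigr].
\end{equation}
Call the sum of \eqref{eq:one} and \eqref{eq:two} the {\em progress} of the update. The total progress is at most
\begin{equation}
\label{eq:total}
9Q_i\ln(1+117/\varepsilon)+9(Q_i+K_i\mu^2).
\end{equation}

{\em The progress of one update.} For $y\in F$ we have $\sigma(b_y-\tilde a_y)\ge0$, and hence $\sigma(b_y-a_y)\ge|b_y-a_y|-2\varepsilon$. Also $\eta_y^2a_y\le4\eta_y^2s_y^2+\eta_y|b_y-a_y|$. Finally,
\[
3\eta_y\varepsilon+\tfrac92\eta_y^2s_y^2\le\frac{\mu^2}{36}+\frac{\mu^2}{18}=\frac{\mu^2}{12}.
\]
So the progress is at least
\[
\avg_{y\in F}\Gamma_y-\frac{\mu^2}{12},\qquad\text{where }\Gamma_y=\sigma\eta_y\bigl((z-c_y)^2-R_y^2\bigr).
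\]
We claim that $\avg_y\Gamma_y\ge\mu^2/9$.

{\em Case 1: a positive update.} Here $|z-c_y|\le\rho_y-\delta=R_y-\mu$. Therefore
$\Gamma_y\ge\eta_y(2R_y\mu-\mu^2)\ge\eta_ys_y\mu=\mu^2/9$.

{\em Case 2: a negative update.} Call $y\in F$ {\em far} if $|z-c_y|\ge R_y+\mu$, that is, if $z$ is at distance at least $(2k+1)\delta$ from $I_y$. A far label has $\Gamma_y\ge2\eta_yR_y\mu\ge2\mu^2/9$. Every $y\in F$ is wrong, so it has $|z-c_y|\ge\rho_y\ge R_y-\mu\ge0$ and $\Gamma_y\ge-2\eta_yR_y\mu\ge-4\mu^2/9$.

The position $z$ is at least $\delta$ away from both ends of its own interval, and all intervals have length at least $2\delta$. So the $j$-th interval on either side is at distance at least $(2j-1)\delta$ from $z$. Hence at most $2k\le|F|/6$ labels of $F$ are not far, and
\[
\avg_{y\in F}\Gamma_y\ge\frac56\cdot\frac{2\mu^2}{9}-\frac16\cdot\frac{4\mu^2}{9}=\frac{\mu^2}{9}.
\]

Every update therefore has progress at least $\mu^2/36$. Dividing \eqref{eq:total} by this, and using $\varepsilon\ge\delta^2/24$, proves the theorem.
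\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $e_0,e_1,\ldots$ be orthonormal.

{\em Part 1.} We draw random labels in advance and show each example $K$ times in a row. Suppose that a label is uniform among $m\ge2$ candidates, given the earlier labels. The first $j$ guesses all fail with probability at least $1-j/m$. So this example costs at least $(m-1)/2\ge m/4$ expected mistakes. We give one distribution for each term of the bound. The larger term is at least half of the sum, and averaging yields a fixed sequence.

For the first term, take $x_t=e_t$ for $1\le t\le\lfloor1/\gamma^2\rfloor$. If $L\ge2$, fix one label from each group and draw each $y_t$ uniformly from these. Take $u_i=\gamma\sum_{t:g(y_t)=i}e_t$, $u'_i=0$, and intervals $[-\gamma,\gamma]$. If $L=1$, draw $y_t$ from two labels with intervals $[-2\gamma,0]$ and $[0,2\gamma]$, and take $u'_1=\sum_t\pm\gamma e_t$ with the matching signs. In both cases the learner makes $\Omega(L/\gamma^2)$ mistakes.

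For the second term, let $J=\lfloor1/(\gamma\sqrt{8L})\rfloor\ge1$. For each $j\in[J]$, create $\lceil L/2\rceil$ examples
\[
x_t=\bigl((j/J)\,e_0+e_t\bigr)/\sqrt2,
\]
each with a new vector $e_t$. Draw $y_t$ uniformly from the labels of the groups not yet used for this $j$. At least $\lfloor L/2\rfloor+1$ groups remain, so there are at least $\max\{2,K/4\}$ candidates.

The number of examples is $n=J\lceil L/2\rceil\le1/(8\gamma^2)$. Hence the vectors $u_i=\sqrt2\gamma\sum_{t:g(y_t)=i}e_t$ satisfy the first condition. Take $u'_i=e_0/\sqrt L$. Distinct examples of one group have different $j$, so their positions differ by at least $1/(J\sqrt{2L})\ge2\gamma$. The learner makes at least $nK/16=\Omega(K\sqrt L/\gamma)$ mistakes.

{\em Part 2.} Let $I_y=[\frac{y-1}{2K},\frac{y}{2K}]$, which has length at least $2\gamma$. Let $n=\lfloor1/(16\gamma^2)\rfloor$. Present $x_t=(e_0+e_t)/\sqrt2$ for $(K-1)n$ rounds, and always answer ``wrong''. Some label $j\in[K-1]$ is predicted at most $n$ times. Put
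\[
u'_1=\sqrt2\Bigl(\frac{j}{2K}-\gamma\Bigr)e_0+2\sqrt2\,\gamma\sum_{t:\hat y_t=j}e_t .
\]
Then $\|u'_1\|^2\le\frac12+8\gamma^2n\le1$. If $\hat y_t=j$, the position is $\frac{j}{2K}+\gamma$, and we set $y_t=j+1$. Otherwise it is $\frac{j}{2K}-\gamma$, and we set $y_t=j$. This sequence is slab separable with margin $\gamma$, and on it every prediction is wrong.
\end{proof}

\section{Classifiers of low rank}
\label{sect:rank}

Classes can also share directions without forming groups. We close by showing that under ordinary weak separability, the factor $K$ in the leading term can be replaced by the rank of the classifier.

\begin{theorem}
Let $2\le r\le K$. Suppose that the examples are weakly linear separable with margin $\gamma$ by vectors that span a space of dimension at most $r$. There is a learner that knows only $K$, $r$, and $\gamma$ and makes $O(r/\gamma^2+K^2r\log(r/\gamma))$ expected mistakes. Every learner makes $\Omega(r/\gamma^2)$ on some such sequence.
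\end{theorem}
\begin{proof}
The lower bound is the first construction above with $L=r$, which is valid for all $\gamma\le1$.

For the upper bound, write the matrix with rows $w_y$ as $AV$, where $A$ has $r$ orthonormal columns and $\|V\|_F\le1$. Round the entries of $A$ toward zero to multiples of $\gamma/(4\sqrt r)$. Each row moves by at most $\gamma/4$. So the new rows $a_y$ satisfy $\sum_y\|a_y\|^2\le r$, and $Vx_t\in C_{y_t}$, where
\[
C_y=\{v\in\R^r:\fdot{a_y-a_j}{v}\ge\gamma/2\text{ for all }j\ne y\}.
\]
The set $\mathcal A$ of possible rounded matrices has size at most $(1+8\sqrt r/\gamma)^{Kr}$.

First suppose that the rounded matrix is known. Keep an estimate $\hat V$, initially zero. Given $x$, let $v=\hat Vx$, and let $\Delta_y\in[0,\infty]$ be the distance from $v$ to $C_y$. Sort the labels as $j_1,\ldots,j_K$ by decreasing $\fdot{a_j}{v}$. Since $\fdot{a_{j_k}-a_{j_{k-1}}}{v}\le0$,
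\[
\sum_{k\ge2}\Delta_{j_k}^{-2}\le\frac4{\gamma^2}\sum_{k\ge2}\|a_{j_k}-a_{j_{k-1}}\|^2\le\Lambda:=\frac{16r}{\gamma^2}.
\]
An update toward $y$ adds $(v'-v)x^\top$ to $\hat V$, where $v'$ is the point of $C_y$ nearest to $v$. It is skipped if $C_y$ is empty. If $y$ is the true label, convexity gives $\fdot{v-Vx}{v'-v}\le-\Delta_y^2$, so $\|\hat V-V\|_F^2$ drops by at least $\Delta_y^2$. Hence $\sum\Delta_y^2\le1$ along any sequence of such updates.

The proposer gives probability at least $1/2$ to $j_1$ and at least $\Delta_y^{-2}/(2\Lambda)$ to each other $y$, and updates toward the true label. Its loss on $n$ examples is at most $2n+2\Lambda$. The verifier has its own estimate and accepts only $j_1$. After an error it branches over the updates toward $y\ne j_1$, with weights $\Delta_y^{-2}/\Lambda$. The run that follows the true labels costs $\sum(1+\log(\Lambda\Delta_y^2))\le\sum2\Lambda\Delta_y^2\le2\Lambda$.

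Now let the rounded matrix be unknown. Start the collection in Lemma~\ref{lem:branch} with one state of weight $1/|\mathcal A|$ for each candidate. This gives a verifier with at most $5\Lambda+2.5\log|\mathcal A|$ errors. Mix the proposer of each candidate equally with the uniform distribution, which at most doubles its loss. Output the average of these proposers with weights proportional to $\exp(-\text{past loss}/K)$. The function $p\mapsto e^{-1/(Kp)}$ is concave for $p\ge1/(2K)$. By Jensen's inequality, a round in which the average has loss $\ell$ multiplies the total weight by at most $e^{-\ell/K}$. So the total loss is at most $4n+4\Lambda+K\ln|\mathcal A|$, and Lemma~\ref{lem:combine} completes the proof.
\end{proof}

\end{document}
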